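# Improved bounds on compression of unknown alphabets, on average and in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pattern of a string records which of its positions carry equal symbols. Jevtić, Orlitsky and Santhanam showed that coding the patterns of length-$n$ *i.i.d.* strings over an unrestricted alphabet costs at least $(1.5+o(1))n^{1/3}$ nats of redundancy in the worst case. We show that, for all sufficiently large $n$, a larger bound holds even on average: the expected redundancy is at least $1.66\,n^{1/3}$ nats. Moreover, for a suitably chosen random source, every code incurs this loss with probability tending to one. We also show that, for all sufficiently large $n$, the worst-case redundancy lies between $2.23\,n^{1/3}$ and $3.65\,n^{1/3}$ nats. The lower bounds rest on conveying information through the trigonometric moments of an unlabeled set of points.

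## 1 Introduction

A universal code must describe data without knowing the distribution that produced it. Its *redundancy* is the length it wastes relative to a code designed for that distribution. Over an infinite alphabet the redundancy of *i.i.d.* strings is infinite [1]. One remedy [2, 3] is to describe separately the symbols that occur and the *pattern* in which they repeat.

Let $\hat R_n$ and $\bar R_n$ be the worst-case and the expected redundancy of patterns of length-$n$ *i.i.d.* strings, so that $\bar R_n\le\hat R_n$. We measure both in nats. Orlitsky, Santhanam and Zhang [3] proved that $\hat R_n=O(\sqrt n)$. Jevtić, Orlitsky and Santhanam [4] bounded the probability of a pattern by that of a single string, and obtained

$$\hat R_n\ge \tfrac32 n^{1/3}-\tfrac13\ln n-\tfrac23-\tfrac12\ln3+o(1). \tag{1}$$

Acharya, Das, Jafarpour, Orlitsky and Suresh [5] later showed that $\hat R_n$ is at most $n^{1/3}$ times a power of $\ln n$.

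Bound (1) concerns the least favorable pattern, which may be very unlikely. As remarked in [4], a weaker form was known for the average case. Shamir [6] bounded $\bar R_n$ from below by order $n^{1/3-\epsilon}$, and Garivier [7] by order $(n/\ln n)^{1/3}$. Acharya, Das and Orlitsky [8] reached order $n^{1/3}$, with coefficient $0.3$.

In this paper we show that (1) holds on average, with room to spare. By Theorem 12 and Corollary 13, for all sufficiently large $n$,

$$\bar R_n\ge1.66\,n^{1/3} \tag{2}$$

and

$$2.23\,n^{1/3}\le\hat R_n\le3.65\,n^{1/3}. \tag{3}$$

The loss in (2) is also typical: there is a prior on sources under which every code suffers it with probability tending to one. The upper bound shows that the two lower bounds are within factors $2.2$ and $1.64$ of the truth. We do not determine the best coefficients, nor the blocklength from which the bounds apply.

To prove these results we view the counts on a square-root scale, where they resemble unlabeled points displaced by Gaussian noise. The bound of [4] corresponds to keeping one matching between the original and the displaced points. This is wasteful where the points are dense. There we encode information in their trigonometric moments, which can be estimated without knowing the matching.

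Poisson sampling and the grouping of probabilities into intervals follow [5, 8]. The passage from mutual information to most sources is in the spirit of Merhav and Feder [9]. Unlabeled Gaussian samples are studied, for other purposes, by Han and Niles-Weed [10]. Other classical tools are credited where they are used.

## 2 Patterns and their redundancies

The *pattern* $\psi$ of a string replaces each symbol by its rank in order of first appearance. Thus "banana" has pattern $123232$. Write $p(\psi)$ for the probability that $n$ independent draws from $p$ have pattern $\psi$. A *code* is a distribution $q$ on length-$n$ patterns, and

$$\hat R_n=\inf_q\sup_p\max_\psi\ln\frac{p(\psi)}{q(\psi)},\qquad \bar R_n=\inf_q\sup_p\sum_\psi p(\psi)\ln\frac{p(\psi)}{q(\psi)}.$$

We may take $p$ finitely supported, since a continuous part and very small atoms can be approximated by many equal small atoms.

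The *profile* $\varphi$ of a string is the multiset of its nonzero symbol counts, and $|\varphi|$ is their sum. Patterns with the same profile are equally likely, so Shtarkov's formula [11] reads

$$e^{\hat R_n}=\sum_{|\varphi|=n}\sup_p p(\varphi).$$

A pattern determines its prefixes, hence $\hat R_n$ is nondecreasing in $n$.

For a finite list $\lambda$ of means with sum $|\lambda|$, let $P_\lambda$ be the law of the profile of independent Poisson counts with these means. Conditioned on their total, the counts are those of an *i.i.d.* string. Therefore, when $|\varphi|=n\geq 1$,

$$\sup_\lambda P_\lambda(\varphi)\le\sup_p p(\varphi)\le e\sqrt n\sup_{|\lambda|=n}P_\lambda(\varphi). \tag{4}$$

## 3 The generating function

A *kernel* is a function $A(\theta,x)\ge0$ with $\int A(\theta,x)\,dx\le1$. Integrals are read as sums when $x$ is discrete. Let $Z_0(A)=1$ and

$$Z_k(A)=\frac1{k!}\int\sup_{\theta_1,\dots,\theta_k}\operatorname{per}\,[A(\theta_i,x_j)]_{i,j\le k}\;dx_1\cdots dx_k,$$

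where per denotes the permanent. For discrete $x$, this sums over all multisets of size $k$ the highest probability that $k$ independent outputs form that multiset.

Let $g_v$ be the centered Gaussian density of variance $v$, and let $g=g_1$. Write $Z_k(\ell)$ for $Z_k$ of the kernel $g(x-\theta)$ restricted to $\theta,x\in[0,\ell]$. For $\mu>0$ define

$$\Xi_\ell(\mu)=\sum_{k\ge0}Z_k(\ell)e^{-\mu k}.$$

The permanent of a nonnegative matrix is at least the product of the permanents of its diagonal blocks. Hence $\Xi_{\ell+\ell'}\ge\Xi_\ell\,\Xi_{\ell'}$, and by Fekete's lemma

$$Q(\mu)\stackrel{\text{def}}=\sqrt{2\pi}\,\sup_\ell\frac{\ln\Xi_\ell(\mu)}\ell=\sqrt{2\pi}\lim_{\ell\to\infty}\frac{\ln\Xi_\ell(\mu)}\ell. \tag{5}$$

The function $Q$ is convex and nonincreasing. Lemma 8 shows that it is finite, hence continuous.

For the average case, let $\ell>4$ and let $\theta$ be a random vector in $[\sqrt\ell,\ell-\sqrt\ell]^k$. Let $G_1,\dots,G_k$ be independent standard Gaussians conditioned on $|G_i|\le\sqrt\ell$, and let $e^{-\eta_\ell}$ be the probability of one such condition. Let $X$ list the points $\theta_i+G_i$ in random order. Define

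$$C_k(\ell)=\sup I(\theta;X)-k\eta_\ell,\qquad \bar Q(\mu)=\sqrt{2\pi}\,\liminf_{\ell\to\infty}\frac1\ell\sup_{k\geq 0}\big(C_k(\ell)-\mu k\big),$$

where the first supremum is over the laws of $\theta$. Note that $\eta_\ell=O(e^{-\ell/2})$.

Given $\theta$, the density $r_\theta$ of $X$ is at most $e^{k\eta_\ell}\operatorname{per}[g(x_j-\theta_i)]/k!$. Also, $I(\theta;X)\le E\ln(r_\theta(X)/r(X))$ for every density $r$. Taking $r$ proportional to the supremum of the permanent gives

$$C_k(\ell)\le\ln Z_k(\ell),\qquad\text{hence}\qquad\bar Q\le Q. \tag{6}$$

Finally, let

$$J=\frac2{\sqrt\pi}\int_0^\infty Q(u^2)\,du,\qquad\bar J=\frac2{\sqrt\pi}\int_0^\infty\bar Q(u^2)\,du.$$

Section 8 turns these numbers into the coefficients $\frac32J^{2/3}$ and $\frac32\bar J^{2/3}$. To exceed (1) on average we must therefore show that $\bar J>1$.

## 4 Preliminaries

We collect three standard facts.

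**Lemma 1.** (a) If $AB$ is the composition of two kernels, then $Z_k(AB)\le Z_k(A)$.

(b) If $A$ has finitely many outputs and rank at most $r$, then $Z_k(A)\le(k+1)^r$.

**Proof** Part (a) follows from

$$\operatorname{per}[AB(\theta_i,x_j)]=\int\operatorname{per}[A(\theta_i,y_j)]\prod_jB(y_j,x_j)\,dy.$$

For (b), assign any input vector $\theta(x)$ to each output multiset $x$, and let $M(x,x')$ be the probability of $x'$ under $\theta(x)$. The matrix $M$ is substochastic, so its trace is at most its rank. Its rows lie in the $k$'th symmetric power of an $r$-dimensional space, so its rank is at most $(k+1)^r$. Take the supremum over assignments. □

Let $N$ be Poisson with mean $\lambda=\theta^2/4$. We call $\theta$ its *location*. The *cell* of a count $j$ is $D_j=[2\sqrt j,2\sqrt{j+1})$, and the *smoothed count* is a uniformly random point of $D_N$.

**Lemma 2.** (a) For $t>0$, $\Pr\{|2\sqrt N-\theta|>t\}\le2e^{-t^2/4}$.

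(b) For large $\theta$, $1\le t\le\theta^{1/3}$ and $|x-\theta|\le t$, the smoothed count has density $g(x-\theta)e^{O(t^3/\theta)}$ at $x$.

**Proof** Let $\Delta(j)=j\ln(j/\lambda)-j+\lambda$. Part (a) is Chernoff's bound together with $\Delta(j)\ge(\sqrt j-\sqrt\lambda)^2$. By Stirling's formula, the density on $D_j$ is $(2\pi)^{-1/2}e^{-\Delta(j)+O(1/j)}$. Taylor expansion gives $\Delta(j)=(x-\theta)^2/2+O(t^3/\theta)$ for $x\in D_j$, which proves (b). □

Write $\operatorname{Li}(w)=\sum_{r\ge1}w^rr^{-3/2}$. The next lemma is the cycle expansion of the ideal Bose gas [12].

**Lemma 3.** For $v>0$ and $0<w\le1$,

$$\lim_{\ell\to\infty}\frac{\sqrt{2\pi}}\ell\ln\sum_{k\geq 0}\frac{w^k}{k!}\int_{[0,\ell]^k}\operatorname{per}[g_v(x_i-x_j)]\,dx=\frac{\operatorname{Li}(w)}{\sqrt v}.$$

**Proof** Decomposing permutations into cycles shows that the logarithm equals $\sum_rw^rt_r/r$, where

$$t_r=\int_{[0,\ell]^r}g_v(x_1-x_2)\cdots g_v(x_r-x_1)\,dx.$$

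The ratio $t_r/\ell$ is at most $g_{rv}(0)=(2\pi rv)^{-1/2}$ and tends to it. Apply dominated convergence. □

## 5 Sparse configurations

When $\mu$ is large there are few points per unit length, and simple bounds suffice.

**Lemma 4.** For $\mu>0$, $\;Q(\mu)\ge\operatorname{Li}(e^{-\mu})$ and $\bar Q(\mu)\ge e^{-\mu-1/2}$.

**Proof** For the first bound take $\theta_i=x_i$ and apply Lemma 3.

For the second, let $\ell_0=\ell-2\sqrt\ell$ and take the $\theta_i$ independent and uniform. Forgetting the order loses at most $\ln k!$ nats, and $G_i$ has variance at most one. Hence

$$I(\theta;X)\ge k\ln\frac{\ell_0}{\sqrt{2\pi e}}-\ln k!.$$

With $k=\lfloor\ell_0e^{-\mu}/\sqrt{2\pi e}\rfloor$ we obtain $C_k(\ell)-\mu k\ge k-O(\ln k)$. □

## 6 Dense configurations

For small $\mu$ we compare the volume of a set of messages with the entropy of the noise, as in Shannon's bound for peak-limited channels [13]. The messages form the set $\mathcal M_d\subset\mathbb C^d$ of vectors $(c_1,\dots,c_d)$, where $c_j=\int e^{\mathrm ijt}\,d\nu(t)$ and $\nu$ is a probability measure on the circle.

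We use Verblunsky's parametrization [14]; see [15] for its application to uniformly random moments. The interior of $\mathcal M_d$ is in smooth bijection with the vectors $(\alpha_1,\dots,\alpha_d)$ of points of the open unit disc, through

$$c_j=\alpha_j\prod_{i<j}(1-|\alpha_i|^2)+\text{a function of }\alpha_1,\dots,\alpha_{j-1}.$$

**Lemma 5.** The volume of $\mathcal M_d$ is $\pi^d/(1\cdot3\cdots(2d-1))$. Its logarithm is $d\ln\frac{\pi e}{2d}+O(1)$.

**Proof** The map is triangular, with real Jacobian $\prod_i(1-|\alpha_i|^2)^{2(d-i)}$. The $i$'th factor integrates over the disc to $\pi/(2(d-i)+1)$. Stirling's formula gives the second claim. □

**Theorem 6.** For $\mu,\Omega>0$ and $\rho=\pi\mu/(2\Omega)$,

$$\bar Q(\mu)\ge\frac1{\sqrt{2\pi}}\int_0^\Omega\ln\frac1{2e\mu\,(e^{\xi^2}-1+\rho\xi)}\,d\xi.$$

**Proof** Translate the range of the $\theta_i$ to $[0,\ell_0]$, where $\ell_0=\ell-2\sqrt\ell$. Let

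$$\xi_j=2\pi j/\ell_0,\qquad d=\lfloor\Omega\ell_0/2\pi\rfloor,\qquad k=\lceil d/\mu\rceil.$$

Draw $c$ uniformly from $\mathcal M_d$. Choose, measurably in $c$, a probability measure $\nu$ on $[0,\ell_0)$ with $\int e^{\mathrm i\xi_jx}d\nu=c_j$ for $j\le d$.

We represent $\nu$ by $k$ points using stratified sampling. Let $\kappa$ be the nondecreasing function that carries the uniform law on $[0,k)$ to $\nu$, extended by $\kappa(t+k)=\kappa(t)+\ell_0$. Draw $U$ uniformly from $[0,1]$. Given $U$, draw $t_i$ uniformly from $[U+i-1,U+i]$, independently for $i=1,\dots,k$, and set $\theta_i=\kappa(t_i)\bmod\ell_0$.

Given $c$ and $U$, the sum $\sum_ie^{\mathrm i\xi_j\theta_i}$ has mean $kc_j$. Two points at distance $s<1$ lie in the same stratum with probability $1-s$. The variance of the sum given $c$ is therefore

$$\int_0^1(1-s)\int_0^k\big|e^{\mathrm i\xi_j\kappa(t+s)}-e^{\mathrm i\xi_j\kappa(t)}\big|^2dt\,ds\le\frac32\xi_j\ell_0\int_0^1s(1-s)\,ds=\frac{\xi_j\ell_0}4.$$

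Here we used $|e^{\mathrm iy}-1|^2\le\frac32|y|$ and $\int_0^k(\kappa(t+s)-\kappa(t))\,dt=s\ell_0$.

Let $\chi(\xi)=Ee^{\mathrm i\xi G_1}=e^{-\xi^2/2}+O(e^{-\ell/2})$. The estimate

$$\hat c_j=\frac1{k\chi(\xi_j)}\sum_ie^{\mathrm i\xi_jX_i}$$

does not depend on the order of the points, and is unbiased given $c$. Adding the variances due to the noise and to the sampling gives

$$v_j\stackrel{\text{def}}=E|\hat c_j-c_j|^2\le\frac1k\Big(\chi(\xi_j)^{-2}-1+\frac{\xi_j\ell_0}{4k}\Big)=\frac{1+o(1)}k\,V(\xi_j)$$

uniformly in $j\le d$, where $V(\xi)=e^{\xi^2}-1+\rho\xi$.

A complex variable with second moment $v$ has differential entropy at most $\ln(\pi ev)$. By data processing and Lemma 5,

$$I(\theta;X)\ge I(c;\hat c)\ge\ln\operatorname{vol}\mathcal M_d-\sum_{j\le d}\ln(\pi ev_j)\ge\sum_{j\le d}\ln\frac k{2dV(\xi_j)}-o(\ell).$$

Since $\mu k=d+O(1)$,

$$C_k(\ell)-\mu k\ge\sum_{j\le d}\ln\frac1{2e\mu V(\xi_j)}-o(\ell).$$

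The function $\ln V$ is monotone and integrable on $(0,\Omega]$. The right side, divided by $\ell$, thus converges to $1/2\pi$ times the integral in the statement. □

We now integrate this bound. Let $\bar\Phi(x)=\int_x^\infty g$ and $a(\xi)=\big(2e(e^{\xi^2}-1)\big)^{-1/2}$.

**Lemma 7.** Let $\omega>0$, $u_0=a(\omega)$ and $\rho_0=\pi u_0^2/(2\omega)$. Then

$$\begin{aligned}\int_0^{u_0}\bar Q(u^2)\,du\ \ge\ &\frac{u_0}{\sqrt{2\pi}}\left[4\omega+\frac{\omega^3}3+\frac{\omega^5}{30}-\frac{\omega^9}{3240}-\frac{\rho_0}3\Big(\frac53+\ln\Big(1+\frac\omega{\rho_0}\Big)\Big)\right]\\&+\sqrt{\frac2e}\left[\bar\Phi(\omega)+\frac{\bar\Phi(\sqrt3\,\omega)}{\sqrt{12}}\right].\end{aligned}$$

**Proof** For $u\le u_0$, apply Theorem 6 with $\mu=u^2$ and the $\Omega\ge\omega$ that solves $a(\Omega)=u$. Since $e^{\xi^2}-1\ge\xi^2$,

$$\sqrt{2\pi}\,\bar Q(u^2)\ge\int_0^\Omega2\ln\frac{a(\xi)}u\,d\xi-\int_0^\Omega\ln\Big(1+\frac\rho\xi\Big)d\xi. \tag{7}$$

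Integrate the first term over $0<u<u_0$. Exchanging the integrals and then integrating by parts gives

$$2u_0\omega+u_0\int_0^\omega\frac{2\xi^2}{1-e^{-\xi^2}}\,d\xi+2\int_\omega^\infty a(\xi)\,d\xi.$$

The terms of the lemma that do not involve $\rho_0$ now follow from

$$\frac{2y}{1-e^{-y}}=y+y\coth\frac y2\ge2+y+\frac{y^2}6-\frac{y^4}{360},\qquad 2a(\xi)\ge\sqrt{\frac2e}\Big(e^{-\xi^2/2}+\tfrac12e^{-3\xi^2/2}\Big).$$

The last integral in (7) is at most $\rho(1+\ln(1+\Omega/\rho))$. With $u$ fixed and $\rho=\pi u^2/(2\Omega)$, this expression decreases in $\Omega$, because $2t/(1+t)<1+\ln(1+t)$ for $t>0$. It is therefore at most

$$\rho_0\frac{u^2}{u_0^2}\Big(1+\ln\Big(1+\frac\omega{\rho_0}\Big)+2\ln\frac{u_0}u\Big).$$

Integrating over $u$ gives the remaining term. □

## 7 Upper bounds on the generating function

Our first bound uses the Gram matrix of permuted tensor products, known as the Schur power matrix [16].

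**Lemma 8.** If $0<v<4$ and $w=e^{-\mu}(1-v/4)^{-1/2}\le1$, then $Q(\mu)\le\operatorname{Li}(w)/\sqrt v$. In particular, with $y=1-e^{-2\mu}$,

$$Q(\mu)\le\frac12\sqrt{1+\frac1y}\;\operatorname{Li}\big(\sqrt{1-y^2}\big). \tag{8}$$

**Proof** In $L^2(\mathbb R)$ let $e_x=g_{v/2}(\cdot-x)$ and $f_\theta=(8\pi)^{1/4}g_{2-v/2}(\cdot-\theta)$. Then

$$\langle e_x,e_{x'}\rangle=g_v(x-x'),\qquad\langle e_x,f_\theta\rangle^2=g(x-\theta),\qquad\|f_\theta\|^2=(1-v/4)^{-1/2}.$$

For each permutation $\sigma$ let $E_\sigma=\bigotimes_ie_{x_{\sigma(i)}}$. The Gram matrix of these vectors has nonnegative entries, and each row sums to $\operatorname{per}[g_v(x_i-x_j)]$. This sum is therefore its largest eigenvalue, and for every $\theta$,

$$\operatorname{per}[g(x_j-\theta_i)]=\sum_\sigma\Big\langle E_\sigma,\bigotimes_if_{\theta_i}\Big\rangle^2\le(1-v/4)^{-k/2}\operatorname{per}[g_v(x_i-x_j)].$$

Apply Lemma 3. For (8) take $v=4y/(1+y)$. □

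At $\mu=u^2$, bound (8) grows like $1/u$ as $u\to0$ and is not integrable. For small $\mu$ we instead pass the points through a randomly shifted lattice, a device familiar from dithered quantization [17].

**Lemma 9.** For $0<\mu\le0.15^2$, $\;Q(\mu)\le0.6\,\big(\ln\frac1\mu+0.9\big)^{3/2}$.

**Proof** Let $\Lambda=\ln(1+3/\mu)$ and $h=\pi/\sqrt\Lambda$. By Poisson summation,

$$\vartheta_v(t)\stackrel{\text{def}}=h\sum_{j\in\mathbb Z}g_v(t+jh)=\sum_{m\in\mathbb Z}e^{-2v\Lambda m^2}e^{2\pi\mathrm imt/h}.$$

Jacobi's triple product states that $\sum_mz^{m^2}e^{\mathrm imt}=\prod_{m\ge1}(1-z^{2m})|1+z^{2m-1}e^{\mathrm it}|^2$ for $0<z<1$. Hence the mean of $\ln\vartheta_v$ over a period is $\sum_{m\ge1}\ln(1-e^{-4v\Lambda m})$.

For sites $y\in s+h\mathbb Z$ define the kernels

$$A_s(\theta,y)=\frac{h\,g_{1/2}(y-\theta)}{\vartheta_{1/2}(s-\theta)},\qquad B(y,x)=g_{1/2}(x-y).$$

Their composition is

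$$A_sB(\theta,x)=g(x-\theta)\,\frac{\vartheta_{1/4}(s-(x+\theta)/2)}{\vartheta_{1/2}(s-\theta)}.$$

For $s$ uniform on $[0,h]$, the logarithm of the last ratio has mean $-\sum_{m\geq 1}\ln(1+e^{-m\Lambda})\ge-\mu/3$. Jensen's inequality, applied to each term of the permanent, gives

$$\operatorname{per}[g(x_j-\theta_i)]\le e^{k\mu/3}\,E_s\operatorname{per}[A_sB(\theta_i,x_j)].$$

Let $A_s'$ be $A_s$ restricted to the sites in $[-\sqrt\ell,\ell+\sqrt\ell]$. Uniformly for $\theta,x\in[0,\ell]$ we have $A_s'B=(1-o(1))A_sB$ as $\ell\to\infty$. By Lemma 1(a),

$$Z_k(\ell)\le e^{k(\mu/3+o(1))}\sup_sZ_k(A_s'). \tag{9}$$

We next bound the probability of given occupancy numbers $(n_y)$. Call the site $s+jh$ even if $j$ is even, and put $z=e^{-\Lambda/4}<0.294$. By Poisson summation, $A_s(\theta,\cdot)$ gives the even sites total mass at most

$$\frac12+\frac{z+z^9+z^{25}+\cdots}{1-2z^4-2z^{16}-\cdots}<\frac45.$$

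We may therefore let each point first propose at most one even site $y$, with probability $\frac54A_s(\theta,y)$, and then accept it with probability $\frac45$. All other points go to odd sites. Given the proposals, the even occupancy numbers are independent binomials. The probability of $(n_y)$ is thus at most $\prod_{y\text{ even}}\beta(n_y)$, where

$$\beta(m)=\max_{N\ge m}\binom Nm\Big(\frac45\Big)^m\Big(\frac15\Big)^{N-m}.$$

The maximum is attained at $N=\lfloor5m/4\rfloor$. For $m\ge12$ we have $N\le6(N-m)$, so Stirling's bounds give $\beta(m)\le\sqrt{N/(2\pi m(N-m))}\le m^{-1/2}$. For $2\le m\le11$, direct evaluation gives $\sqrt m\,\beta(m)<0.91$. Also $\beta(0)+\beta(1)=1.8$. Hence, for $0<\tau\le0.1$,

$$\sum_{m\ge0}\beta(m)e^{-\tau m}\le1.8+\int_1^\infty\frac{e^{-\tau t}}{\sqrt t}\,dt\le1.8+\sqrt{\frac\pi\tau}-2e^{-\tau}\le\sqrt{\frac\pi\tau}.$$

An odd site contributes the factor $\sum_me^{-\tau m}\le e^{\tau/2}/\tau$. Multiply (9) by $e^{-\mu k}$, sum over $k$, and let $\ell\to\infty$. With $\tau=2\mu/3$ this yields

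$$Q(\mu)\le\frac3{2\sqrt{2\pi}}\sqrt\Lambda\,\Lambda',\qquad\Lambda'=\ln\frac1\tau+\frac{\ln\pi+\tau}3.$$

Finally, $\sqrt\Lambda\,\Lambda'\le\big(\frac{\Lambda+2\Lambda'}3\big)^{3/2}$ and

$$\frac{\Lambda+2\Lambda'}3\le\ln\frac1\mu+\frac{\ln3}3+\frac23\ln\frac32+\frac29\ln\pi+\frac{7\mu}{27}<\ln\frac1\mu+0.9.\qquad\square$$

Lemma 8 with $v=2$ gives $Q(u^2)\le1.1e^{-u^2}$ for $u\ge2$. Together with Lemma 9 and the monotonicity of $Q$, this shows that $J<\infty$.

## 8 From the generating function to patterns

**Theorem 10.** (a) $\liminf_n\hat R_n/n^{1/3}\ge\frac32J^{2/3}$.

(b) For each $c<\frac32\bar J^{2/3}$ there are priors $\pi_n$, on distributions with at most $n^{1/3}(\ln n)^{O(1)}$ symbols, with the following property. If $p$ is drawn from $\pi_n$ and $\psi$ is the pattern of $n$ draws from $p$, then

$$\inf_q\Pr\Big\{\ln\frac{p(\psi)}{q(\psi)}\ge c\,n^{1/3}\Big\}\to1.$$

**Proof** Let $T=\ln n$ and $\ell=T^2$. Let $H_k=\ln Z_k(\ell)$ in case (a), and $H_k=C_k(\ell)$ in case (b).

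*Allocating the symbols.* Let $F(\mu)=\max_k(H_k-\mu k)$, and let $k(\mu)$ be the least maximizer. By (5) and (6) the maximum exists and $0\le F\le\ell Q/\sqrt{2\pi}$. Since $Z_k(\ell)\le\ell^k$, we have $k(\mu)=0$ for $\mu\ge\ln\ell$. Both $k(\mu)$ and $H_{k(\mu)}$ are nonincreasing, and

$$F(\mu)=\int_\mu^\infty k(t)\,dt,\qquad H_{k(\mu)}=F(\mu)+\mu k(\mu)\le2F(\mu/2). \tag{10}$$

Define

$$J_n=\frac{\sqrt8}\ell\int_0^\infty F(u^2)\,du=\frac{2\sqrt8}\ell\int_0^\infty u^2k(u^2)\,du.$$

Then $J_n\le J$. In case (b), Fatou's lemma gives $\liminf J_n\ge\bar J>0$. In case (a) it gives $\liminf J_n\ge J$, because $Q$ is continuous and $\Xi_\ell(\mu+\delta)\le e^{F(\mu)}/(1-e^{-\delta})$ for every $\delta>0$.

Fix a small $\gamma>0$ and set $L=\sqrt8\,((1-\gamma)n/J_n)^{1/3}$, which has order $n^{1/3}$. For each integer $b$ with $s_b=b(\ell+1)\ge L/T$, give the block $\mathcal B_b=[s_b-\ell,s_b]$ exactly $k_b=k(s_b^2/L^2)$ symbols, and discard it if $k_b=0$. The number of blocks is $K=O(L\sqrt{\ln\ell}/\ell)=o(L)$. By (10) and Lemma 9, every $k_b$ is at most a fixed power of $\ln n$.

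Monotonicity lets us compare sums with integrals. For large $n$,

$$\sum_b\frac{k_bs_b^2}4\le(1+o(1))\frac{L^3}{4\ell}\int_0^\infty u^2k(u^2)\,du\le\Big(1-\frac\gamma2\Big)n \tag{11}$$

and

$$\sum_bH_{k_b}\ge\frac L\ell\int_0^\infty H_{k(u^2)}\,du-o(L)=\frac32J_n^{2/3}\big((1-\gamma)n\big)^{1/3}-o(L). \tag{12}$$

In (12) the omitted range $u=O(1/T)$ contributes $o(L)$, by (10) and the integrability of $Q(u^2/2)$.

*Part (a).* Consider the profiles made of $k_b$ counts whose cells meet $\mathcal B_b$. By Lemmas 1(a) and 2(b), the sum of $\sup_\lambda P_\lambda$ over them is at least $(1-o(1))Z_{k_b}(\ell)$, uniformly in $b$.

No cell meets two blocks, so different choices of one profile per block have different unions. Concatenating the lists of means gives the union at least the product of the separate probabilities. By (11), the counts in the union sum to at most $n$. From (4) and the monotonicity of $\hat R_n$,

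$$(n+1)e^{\hat R_n}\ge\exp\Big(\sum_bH_{k_b}-o(L)\Big).$$

Use (12) and let $\gamma\to0$.

*Part (b).* Independently for each block, draw a vector $\theta_b$ of $k_b$ locations from a law that comes within one nat of the supremum defining $C_{k_b}(\ell)$, translated to $\mathcal B_b$. Give a symbol at location $\theta$ the mean $\theta^2/4$. Add one more symbol so that the means sum to $n'=n-n^{2/3}$. By (11), its mean has order $n$. Dividing the means by $n'$ gives the random distribution $p$, and defines $\pi_n$.

Let $M$ be an independent Poisson variable of mean $n'$. Given $p$, the counts in the first $M$ draws are independent Poisson variables with the chosen means. Let $Y$ be the multiset of their smoothed nonzero counts if $M\le n$, and let $Y$ be empty otherwise. Then $Y$ is a function of $\psi$ and of auxiliary randomness independent of $(p,\psi)$.

Let $r_{\theta_b}$ be the density from Section 3, and let $\bar r_b$ be its average over $\theta_b$. Put

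$$f_b(\theta_b,y)=\ln\big(1+r_{\theta_b}(y)/\bar r_b(y)\big)$$

if $y$ has $k_b$ points and $\bar r_b(y)>0$, and put $f_b=0$ otherwise. Let $S=\sum_bf_b(\theta_b,Y\cap\mathcal B_b)$. For every fixed value of $Y$, the integral of $e^S$ against the prior is at most $2^K$. Thus $E[e^Sq(\psi)/p(\psi)]\le2^K$ for every code $q$, and by Markov's inequality

$$\Pr\Big\{\ln\frac{p(\psi)}{q(\psi)}<S-K-T\Big\}\le\frac1n. \tag{13}$$

It remains to bound $S$, which does not involve $q$. Let $Y_b$ be the smoothed counts of the symbols of block $b$. Let $\mathcal E_b$ be the event that each of them is within $T$ of its location. By Lemma 2(a), with probability $1-o(1)$ we have $M\le n$, all the $\mathcal E_b$ hold, and the extra symbol lands beyond every block. In that case $S=\sum_bS_b$, where the variables $S_b=f_b(\theta_b,Y_b)\mathbf 1_{\mathcal E_b}$ are independent.

By Lemma 2(b), the law of $Y_b$ given $\theta_b$, restricted to $\mathcal E_b$, has density $(1+o(1))r_{\theta_b}$, uniformly. Since $f_b\ge\max\{0,\ln(r_{\theta_b}/\bar r_b)\}$,

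$$ES_b\ge(1-o(1))H_{k_b}-1.$$

Furthermore $r_{\theta_b}\le1$, and the set $\{\bar r_b<t\}$ has $\bar r_b$-probability at most $t\ell^{k_b}$. Hence $ES_b^2=O((k_b\ln\ell)^2)$, and the variance of $\sum_bS_b$ is $o(L^2)$. By Chebyshev's inequality, $S\ge\sum_bH_{k_b}-o(L)$ with probability $1-o(1)$. Combine this with (12) and (13), taking $\gamma$ small. □

**Theorem 11.** $\limsup_n\hat R_n/n^{1/3}\le\frac32J^{2/3}$.

**Proof** Let $T=\ln n$ and $L=\sqrt8\,(n/J)^{1/3}$. Consider Poisson counts $N_i$ whose means $\lambda_i=\theta_i^2/4$ sum to $n$. Call symbol $i$ *deviant* if $|2\sqrt{N_i}-\theta_i|>T$. For large $n$ this has probability at most $\lambda_in^{-3}$. When $\lambda_i\ge1$ this follows from Lemma 2(a). When $\lambda_i<1$ it follows from $\Pr\{N_i\ge r\}\le\lambda_i/r!$ with $r=\lceil T^2/4\rceil$.

Partition the locations into classes: first $[0,T^2)$, then unit intervals until $n^{1/4}$ is passed, and then intervals of length $T^2$. Let $W_b(\varphi)$ be the supremum, over finite lists of locations in class $b$, of the probability that no symbol is deviant and the profile is $\varphi$.

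Specify a multiset of $m$ deviant counts, and for each class the profile $\varphi_b$ of its other symbols. Summing over the possible sets of deviant symbols shows that this outcome has probability at most $n^{-2m}\prod_bW_b(\varphi_b)$, whatever $\lambda$ is. If the total count is $n$, there are at most $(n+1)^m$ such multisets, and $\sum_b|\varphi_b|\le n$. By (4),

$$e^{\hat R_n}\le2e\sqrt n\;e^{4n/L^2}\prod_b\Gamma_b,\qquad\Gamma_b=\sum_{|\varphi|\le n}W_b(\varphi)e^{-4|\varphi|/L^2}. \tag{14}$$

In the first class all counts are at most $T^4$, so $\ln\Gamma_b=O(T^5)$.

In a unit class $[s,s+1)$, every relevant count $j$ is positive and satisfies $|2\sqrt j-s|\le T+1$. The Poisson probability of $j$ is a function of $j$, times a function of $\lambda$, times $e^y$, where

$$y=(j-s^2/4)\ln(4\lambda/s^2),\qquad|y|\le2T.$$

Replacing $e^y$ by its first $r=\lceil T^2\rceil$ Taylor terms causes a relative error of at most $e^{4T}(2T)^r/r!\le1/n$. On these counts, the Poisson kernel is thus at most $1+3/n$ times a kernel of rank at most $r$. Since at most $n$ counts occur, Lemma 1(b) gives $\ln\Gamma_b=O(T^3)$. The unit classes together contribute $O(n^{1/4}T^3)=o(L)$.

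In a class $[s,s+T^2)$ with $s\ge n^{1/4}$, Lemma 2(b) bounds the probability of a relevant count $j$ by $e^{O(T^3/s)}\int_{D_j}g(x-\theta)\,dx$. These cells lie in an interval of length $T^2+2T+1$. Moreover, $4j/L^2\ge(s-T)^2/L^2$ and $T^3/s=o(s^2/L^2)$. By Lemma 1(a) and (5), for fixed $0<\gamma<1$ and large $n$,

$$\ln\Gamma_b\le\frac{T^2+2T+1}{\sqrt{2\pi}}\;Q\Big(\frac{(1-\gamma)^2(s+T^2)^2}{L^2}\Big).$$

As $Q$ is nonincreasing, these terms sum to at most $(1+o(1))JL/(\sqrt8(1-\gamma))$. Substitute in (14), let $\gamma\to0$, and note that $4n/L^2+JL/\sqrt8=\frac32J^{2/3}n^{1/3}$. □

## 9 Evaluation of the coefficients

**Theorem 12.** For all sufficiently large $n$,

$$2.23\,n^{1/3}\le\hat R_n\le3.65\,n^{1/3}.$$

Moreover, there are priors $\pi_n$, on distributions with at most $n^{1/3}(\ln n)^{O(1)}$ symbols, such that for $p$ drawn from $\pi_n$ and $\psi$ the pattern of $n$ draws from $p$,

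$$\inf_q\Pr\Big\{\ln\frac{p(\psi)}{q(\psi)}\ge1.661\,n^{1/3}\Big\}\to1.$$

**Proof** We bound $\bar J$ and $J$, and apply Theorems 10 and 11.

*Lower bound on $\bar J$.* Take $\omega=1$ in Lemma 7, so that $u_0=0.3271\ldots$ and $\rho_0=0.1681\ldots$. The two terms of the bound exceed $0.543$ and $0.146$. By Lemma 4,

$$\int_{u_0}^\infty\bar Q(u^2)\,du\ge e^{-1/2}\int_{u_0}^\infty e^{-u^2}du>0.345.$$

Hence $\bar J>\frac2{\sqrt\pi}\cdot1.034>1.166$, and $\frac32\bar J^{2/3}>1.661$.

*Lower bound on $J$.* Take $\omega=1.7$, so that $u_0=0.1040\ldots$ and $\rho_0=0.0100\ldots$. The two terms in Lemma 7 exceed $0.367$ and $0.038$. By (6), $\int_0^{u_0}Q(u^2)\,du>0.405$.

For $u>u_0$ we use Lemma 4. Termwise integration gives $\frac2{\sqrt\pi}\int_0^\infty\operatorname{Li}(e^{-u^2})\,du=\pi^2/6$. Integrating the inequality $\sum_{r\geq 1}r^{-1/2}e^{-tr}\ge\sqrt{\pi/t}-2$ in $t$ gives

$$\operatorname{Li}(e^{-t})\le\zeta(3/2)-2\sqrt{\pi t}+2t,\qquad\zeta(3/2)=2.6123\ldots.$$

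Thus $\int_0^{u_0}\operatorname{Li}(e^{-u^2})\,du<0.254$, and

$$J>\frac{\pi^2}6+\frac2{\sqrt\pi}(0.405-0.254)>1.815,\qquad\tfrac32J^{2/3}>2.23.$$

*Upper bound on $J$.* Let $t=0.9-2\ln0.15=4.694\ldots$. Lemma 9 and two integrations by parts give

$$\int_0^{0.15}Q(u^2)\,du\le0.09\int_0^\infty(t+2x)^{3/2}e^{-x}dx\le0.09\,\big(t^{3/2}+3t^{1/2}+3t^{-1/2}\big)<1.626.$$

Evaluating (8) and rounding up gives the following bounds $Q(u^2)\le U(u)$.

| $u$ | 0.15 | 0.2 | 0.25 | 0.3 | 0.4 | 0.5 | 0.6 | 0.8 | 1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $U(u)$ | 6.10 | 4.54 | 3.59 | 2.95 | 2.13 | 1.61 | 1.25 | 0.77 | 0.47 | 0.24 | 0.12 | 0.02 |

Since $Q$ is convex, for consecutive nodes $x<y$,

$$\int_x^yQ(u^2)\,du\le(y-x)\,\frac{(x+2y)U(x)+(2x+y)U(y)}{3(x+y)}.$$

These eleven bounds sum to less than $1.725$. The range $u\ge2$ contributes at most $1.1\int_2^\infty e^{-u^2}du<0.006$. Hence $J<\frac2{\sqrt\pi}\cdot3.357<3.79$, and $\frac32J^{2/3}<3.65$. □

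**Corollary 13.** For all sufficiently large $n$, $\;\bar R_n\ge1.66\,n^{1/3}$.

**Proof** For every $p$ and $q$, the negative part of $\ln(p(\psi)/q(\psi))$ has expectation at most $E[q(\psi)/p(\psi)]\le1$. By Theorem 12, the expected redundancy of any code, averaged over $\pi_n$, is therefore at least $(1-o(1))\,1.661\,n^{1/3}-1$, uniformly in the code. The supremum over $p$ is at least this average. □
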